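# Limiting Knot Locations for Composite Bernstein Approximants in a Class of Optimal Control Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Composite Bernstein collocation allows the knots to be optimized, so that they may settle on the discontinuities of the control. In this work, we determine where they go as the polynomial order $N$ tends to infinity. We consider smooth control-affine problems with linear growth and no state constraints, in which the coefficients of the control depend only on unactuated states. The optimal solution and its normal multiplier are assumed unique, and the relaxation bound lies between a fixed negative power of $N$ and $O(1/N)$. The optimal state and costate define a scalar function $G$, and globally optimal knots asymptotically minimize the area under the polygon that interpolates $G$. However many knots are used, they converge to the set where $G$ touches its convex envelope. Regular switches of linear problems are found when there are enough knots, but in other problems a switch can repel every knot.

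## I. Introduction

Direct methods replace an optimal control problem by a nonlinear program, usually by representing the state and control with piecewise polynomials. When the optimal control is discontinuous, the accuracy depends on whether the knots between the pieces fall on the discontinuities. These times are rarely known in advance, so the knots are often made decision variables [2]. MacLin, Cichella, Patterson, Acheson and Gregory [1] take this approach with composite Bernstein polynomials, imposing the dynamics on the control points. In their bang-bang example, the free knot moves to the switching time.

An optimizer, however, moves the knots to lower the discrete cost, and it can do so by enlarging a favorable discretization error. Eide, Hager and Rao [3] and Abadia-Doyle and Rao [4] exhibit this effect for Radau and Gauss collocation, and add constraints to counter it. Nita and Kerrigan [5] counter it with integrated residuals. Limit laws for optimized grids are known for piecewise constant controls with exactly integrated dynamics. There the cost cannot fall below the true optimum, and near a smooth nondegenerate solution the optimal grids refine everywhere, as shown by Bini and Buttazzo [6] and, more generally, by Colombo, Ibeas and Balaguer [7]. For Bernstein collocation, the consistency theorems of [1] and of the recent work [8] assume that the control polygons converge to continuous limits. They exclude switches and do not locate the knots.

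This paper asks where the optimized knots of [1] converge. We answer this for smooth control-affine problems without state constraints, under Assumptions 1–3 below. These restrict how the control enters, require a unique solution and multiplier, and fix a range for the relaxation bound $\delta$. No regularity of the optimal control and no second-order condition is needed. With $x^*$ the optimal state and $\lambda$ the costate, let

$$G(t)=-\int_0^t\dot\lambda^\top\dot x^*\,ds .$$

We prove that, uniformly in the number and position of the knots, the optimal discrete cost equals

$$V^*-\delta\int\|\lambda\|\,dt+\frac1N\big(\text{error of the trapezoidal rule for }G\big)+o(1/N),$$

where $V^*$ is the true optimal cost. The trapezoidal error is signed, so globally optimal knots select the lowest polygon inscribed in the graph of $G$. In the example of [1], $G$ is a convex polygon with its corner at the switch, which explains the behavior observed there. When $G$ is not convex, whole intervals are left without knots, and an error of order $1/N$ remains however many knots are added.

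Section II states the problem, and Section III gives two estimates for control points. Section IV derives the expansion of the cost, and Section V deduces the location of the knots. Section VI contains three examples, and Section VII concludes.

## II. Problem Statement

**Problem 1 (Problem $P$).** Minimize

$$I=E(x(t_f),t_f)+\int_0^{t_f}F(x,u)\,dt$$

over measurable controls $u$ and final times $t_f\in[T_-,T_+]$, subject to

$$\dot x=f(x,u),\qquad x(0)=x^0,\qquad e(x(t_f),t_f)=0,\qquad u(t)\in U .$$

Here $U$ is compact and convex, and $e$ takes values in $\mathbb R^{n_e}$. We assume $0<T_-\le T_+$, so the final time may be fixed or free. Vector norms are Euclidean.

**Assumption 1.** The functions $E,F,f,e$ are $\mathcal C^\infty$, and $\|f(x,u)\|\le C_f(1+\|x\|)$ for $u\in U$. The state splits as $x=(q,v)$, where $q$ may be absent, so that

$$f(x,u)=\begin{pmatrix}a(x)\\ b(x)+B(q)u\end{pmatrix},\qquad F(x,u)=F_0(x)+F_1(q)u .$$

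Linear systems, constant-speed vehicles steered by turn rates, and force-driven mechanical systems have this structure. A continuous convex running cost $\varphi(u)$ can be included through an additional control $u_0$ with $\varphi(u)\le u_0\le\max_U\varphi$.

Let $(x^*,u^*)$ be an optimal solution, with final time $T$ and cost $V^*$. Given a pair $(\lambda_0,\nu)\in\mathbb R\times\mathbb R^{n_e}$, put $H=\lambda_0F+\lambda^\top f$, and define the costate along this solution by

$$\dot\lambda=-H_x^\top,\qquad \lambda(T)=(\lambda_0E+\nu^\top e)_x^\top .$$

A nonzero pair with $\lambda_0\ge0$ is a *multiplier* if it satisfies Pontryagin's conditions. That is, $u^*(t)$ minimizes $H$ over $U$ almost everywhere, and

$$\Big(\frac1T\int_0^TH\,dt+(\lambda_0E+\nu^\top e)_{t_f}\Big)(t_f-T)\ge0\qquad\forall t_f\in[T_-,T_+].$$

**Assumption 2.** Problem $P$ has a unique optimal solution, and its multipliers are exactly the positive multiples of one pair $(1,\nu)$.

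The condition on the multipliers is automatic when there is no terminal constraint. From now on, $\lambda$ is the costate of $(1,\nu)$.

**Definition 1.** Let $G$ be the Lipschitz function

$$G(t)=\int_0^tH_xf\,ds=-\int_0^t\dot\lambda^\top\dot x^*\,ds .$$

For a partition $\tau$ given by $0=\tau_0<\dots<\tau_K=T$, let $\Pi_\tau G$ be the piecewise linear interpolant of $G$ at the $\tau_k$. Let $m(t)$ be the midpoint of the segment containing $t$. Define

$$\Phi(\tau)=\int_0^T(\Pi_\tau G-G)\,dt=\int_0^T(t-m(t))\,\dot G(t)\,dt. \tag{1}$$

The second equality follows by integrating by parts on each segment.

## III. Estimates for Composite Bernstein Control Points

In what follows, the constants $C$ and the terms $O(\cdot)$ and $o(\cdot)$ are uniform in $K$, the partition, the relaxation bound and the control points.

Consider a Bernstein polynomial with control points $x_0,\dots,x_N$ on a segment of length $h$, and write $\Delta x_j=x_{j+1}-x_j$. Its derivative, elevated back to order $N$, has control points

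$$g_j=\frac{(N-j)\Delta x_j+j\,\Delta x_{j-1}}{h},\qquad j=0,\dots,N. \tag{2}$$

This is the action of the differentiation matrix of [1]. Our first lemma estimates its inverse, using the classical degree reduction recursion [9].

**Lemma 1.** A sequence $g$ has the form (2) if and only if $\Delta^Ng_0=0$. In that case $g$ and $x_0$ determine the $x_j$. For $n\ge1$ and $N\ge2n$,

$$\|\Delta^nx_j\|\le\frac{C_n\,h}{\sqrt N+|N-2j|}\,\max_i\|\Delta^{n-1}g_i\| .$$

**Proof:** See Appendix A.

Now consider a continuous composite Bernstein polynomial on a partition $\tau$, starting at $x^0$. Divide each segment into $N+1$ equal *cells*, numbered $j=0,\dots,N$, and let $c(t)$ be the center of the cell containing $t$. A hat turns a sequence into the step function that takes its $j$th value on cell $j$. Put

$$y(t)=x^0+\int_0^t\hat g\,ds,\qquad \zeta_j=-\frac{j(N-j)}{N(N+1)}\,\Delta^2x_{j-1},\qquad\zeta_0=\zeta_N=0 .$$

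**Lemma 2.** The function $y$ agrees with the composite polynomial at the knots, and

$$\hat x-y=\frac{t-m}{N}\,\hat g-\frac{N+1}{N}(t-c)\,\hat g+\hat\zeta . \tag{3}$$

With $\Gamma=\|\hat g\|_\infty$, the following bounds hold:

$$\|\hat x-y\|_\infty\le C\Gamma N^{-1/2},\qquad\|\hat x-y\|_{L^2}\le C\Gamma N^{-3/4},\qquad\max_t\Big\|\int_0^t\hat\zeta\,ds\Big\|\le C\Gamma N^{-3/2}. \tag{4}$$

**Proof:** See Appendix B.

## IV. Optimal Cost of the Direct Method

The discretization of [1] uses $M+1=K(N+1)$ control points.

**Problem 2 (Problem $P_M$).** Minimize

$$I_M=E(x_N^{[K]},t_K)+\sum_{k=1}^K\frac{t_k-t_{k-1}}{N+1}\sum_{j=0}^NF(x_j^{[k]},u_j^{[k]})$$

over the control points and the knots $0=t_0<\dots<t_K$, with $t_K\in[T_-,T_+]$, subject to

$$\|g_j^{[k]}-f(x_j^{[k]},u_j^{[k]})\|\le\delta,\qquad u_j^{[k]}\in U,\qquad x_0^{[1]}=x^0,\qquad x_N^{[k]}=x_0^{[k+1]}, \tag{5}$$

$$e_M:=e(x_N^{[K]},t_K)=0. \tag{6}$$

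The weights are those of the integration formula in [1, Section III]. (The statement of Problem $P_M$ in [1] prints $M+1$ in their denominator.) We call a point *admissible* if it satisfies (5), and *feasible* if it also satisfies (6).

**Assumption 3.** There are fixed $\gamma>1$ and $C_\delta>0$ such that $N^{-\gamma}\le\delta\le C_\delta/N$.

The *partition* of a point is given by $\tau_k=t_kT/t_K$. Let $V_N(\tau)$ be the infimum of $I_M$ over the feasible points with partition $\tau$.

For the analysis, we rescale time to $[0,T]$ and write the final time as $\rho T$. Then $f$, $F$ and $\delta$ become $\rho f$, $\rho F$ and $\rho\delta$. Let $Z$ be the convex set of pairs $z=(\rho,u)$ with $\rho T\in[T_-,T_+]$ and $u:[0,T]\to U$ measurable. Put $z^*=(1,u^*)$. As in Goh's transformation [10], we measure controls by their integrals:

$$|z|=|\rho|+\max_t\Big\|\int_0^tu\,ds\Big\| .$$

Let $x_z$ solve $\dot x=\rho f(x,u)$, $x(0)=x^0$. Let $J(z)$ be its cost, and put $W(z)=e(x_z(T),\rho T)$.

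For any fixed pair $(\lambda_0,\nu)$, put $L=\lambda_0J+\nu^\top W$. Along $x_z$, define

$$\dot\lambda_z=-\rho H_x^\top,\qquad\lambda_z(T)=(\lambda_0E+\nu^\top e)_x^\top,\qquad\sigma_z=\rho H_u^\top,\qquad G_z(t)=-\int_0^t\dot\lambda_z^\top\dot x_z\,ds .$$

Let $\Phi_z$ be given by (1) with $G_z$ in place of $G$. The usual adjoint formula gives the derivative of $L$ along segments in $Z$:

$$L'(z)(\rho_1,u_1)=\alpha_z\rho_1+\int_0^T\sigma_z^\top u_1\,dt,\qquad\alpha_z=\int_0^TH\,dt+T(\lambda_0E+\nu^\top e)_{t_f}. \tag{7}$$

Pontryagin's conditions therefore say exactly that $L'(z^*)(z-z^*)\ge0$ for all $z\in Z$.

The next three lemmas hold under Assumptions 1 and 3 for every pair $(\lambda_0,\nu)$. In particular, they apply to $J$ and to each component of $W$.

**Lemma 3.** The set $Z$ is compact. The functions $x_z,\lambda_z,G_z,\sigma_z,\dot\sigma_z$ are uniformly bounded and uniformly Lipschitz in $(t,z)$. For $z,\tilde z\in Z$ and any direction $d$,

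$$|L'(z)d|\le C|d|,\qquad|(L'(\tilde z)-L'(z))d|\le C|\tilde z-z|\,|d|,$$

$$|L(\tilde z)-L(z)-L'(z)(\tilde z-z)|\le C|\tilde z-z|^2 .$$

**Proof:** See Appendix C.

**Lemma 4.** For large $N$, every admissible point satisfies $\|\hat x\|_\infty\le R$. This bound uses no property of $f$ other than its growth constant $C_f$. With $z=(\rho,\hat u)$ and $\hat r=\hat g-\rho f(\hat x,\hat u)$,

$$\lambda_0I_M+\nu^\top e_M=L(z)+\frac{\Phi_z(\tau)}N+\int_0^T\lambda_z^\top\hat r\,dt+O(N^{-3/2}\log N). \tag{8}$$

In particular, there is a constant $C_1>0$ such that

$$|I_M-J(z)|+\|e_M-W(z)\|\le C_1/N. \tag{9}$$

**Proof:** See Appendix D.

**Lemma 5.** For each $N$ and $\tau$ there is an affine map $Q:Z\to Z$ such that the control of $Qz$ is constant on cells, and

$$|Qz-z|\le CN^{-2/3},\qquad|L(Qz)-L(z)|\le CN^{-4/3}.$$

On each segment, the cell values of this control satisfy $\|\Delta^nu_j\|\le C_nN^{-n/3}$.

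**Proof:** See Appendix E.

From here on, $L=J+\nu^\top W$ with the multiplier of Assumption 2. The last lemma shows that small terminal errors can be corrected with a much smaller increase in $L$. Using uniqueness of the multiplier in this way is a standard idea in sensitivity analysis [11].

**Lemma 6.** Let Assumptions 1 and 2 hold, and let $0<\varepsilon\le1/2$. For $z\in Z$ near $z^*$ and $p\in\mathbb R^{n_e}$ near $0$, there is $z[p]\in Z$ with

$$\|W(z[p])-W(z)-p\|\le\varepsilon\|p\|,\qquad L(z[p])\le L(z)+\varepsilon\|p\| .$$

It is a convex combination of $z$ and finitely many fixed elements of $Z$, with coefficients continuous in $p$. Moreover, $L(z)\ge V^*-2\varepsilon\|W(z)\|$ for $z$ near $z^*$.

**Proof:** See Appendix F.

**Theorem 1.** Let Assumptions 1–3 hold, and put $V_\delta^*=V^*-\delta\int_0^T\|\lambda\|\,dt$. For large $N$, every partition has a feasible point. As $N\to\infty$,

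$$V_N(\tau)=V_\delta^*+\frac{\Phi(\tau)}N+o(1/N),$$

uniformly over all $K\ge1$, all partitions $\tau$, and all $\delta$ allowed by Assumption 3.

**Proof:** Fix $0<\varepsilon\le1/2$. By Lemma 3,

$$|\Phi_z(\tau)-\Phi(\tau)|\le2T\|G_z-G\|_\infty\le C|z-z^*|. \tag{10}$$

We proceed in four steps.

**Step (1).** We prove the lower bound. Since $\Phi$ is bounded, it suffices to consider feasible points with $I_M\le V^*+C/N$. For these, (9) gives $J(z)\le V^*+C/N$ and $\|W(z)\|\le C_1/N$. Compactness of $Z$ and uniqueness of the optimal solution then imply that $z\to z^*$, uniformly over such points. We have $e_M=0$ and $\|\hat r\|\le\rho\delta$. Hence (8), (10) and Lemma 6 give

$$I_M\ge V_\delta^*+\frac{\Phi(\tau)-2\varepsilon C_1}{N}+o(1/N).$$

**Step (2).** We construct a candidate point for a given partition. Choose a smooth function $\omega$ on $[0,T]$ with

$$\max_t\|\omega(t)\|<1,\qquad\int_0^T\lambda^\top\omega\,dt\le-\int_0^T\|\lambda\|\,dt+\varepsilon .$$

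Let $\tilde f$ be $f$ multiplied by a smooth, compactly supported function of $x$ that takes values in $[0,1]$ and equals $1$ for $\|x\|\le R$.

Let $\bar x$ be any array of state control points, and let $\|p\|\le4C_1/N$. Put $z=(\rho,\hat u)=Q(z^*[p])$. On each segment, with $c_j$ the cell centers, define

$$\phi_j=\rho\tilde f(x_j,u_j)+\rho\delta\,\omega(c_j),\qquad\chi=(-2)^{-N}\Delta^N\phi_0,\qquad g_j=\phi_j-(-1)^j\chi .$$

Then $\Delta^Ng_0=0$. By Lemma 1, there is a unique array $\bar x'$ that starts at $x^0$, is continuous at the knots, and has derivative control points $g_j$. Let $p'$ be the projection of $p-e(x_N^{[K]},\rho T)$ onto the ball of radius $4C_1/N$.

The map $(\bar x,p)\mapsto(\bar x',p')$ is continuous and has bounded range. By Brouwer's theorem it has a fixed point, which is our candidate.

**Step (3).** We show that the candidate is admissible. Since $\Delta^N=\Delta^{N-n}\Delta^n$,

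$$\|\chi\|\le2^{-n}\max_j\|\Delta^n\phi_j\|,\qquad\max_j\|\Delta^ng_j\|\le2\max_j\|\Delta^n\phi_j\|. \tag{11}$$

We claim that $\|\Delta^n\phi_j\|\le C_nN^{-n/3}$ for each fixed $n$. This holds for $n=0$ because $\tilde f$ is bounded.

Suppose it holds for all orders below $n$. Lemma 1 and (11) give

$$\|\Delta^ix_j\|\le CN^{-1/2}N^{-(i-1)/3}\le CN^{-i/3},\qquad1\le i\le n .$$

Lemma 5 gives the same bound for $\Delta^iu_j$. Let $Y(s)=\sum_{i=0}^n\binom si\Delta^i(x_j,u_j)$ be the polynomial that interpolates $n+1$ consecutive pairs at $s=0,\dots,n$. For $i\ge1$, its $i$th derivative is $O(N^{-i/3})$ on $[0,n]$. The chain rule gives $(\tilde f\circ Y)^{(n)}=O(N^{-n/3})$. The $n$th difference of $\tilde f(x_j,u_j)$ is an average of this derivative, and that of $\omega(c_j)$ is $O(N^{-n})$. This proves the claim.

Taking $n>3\gamma$ in (11) gives $\chi=o(\delta)$. For large $N$, the residual $\rho\delta\omega(c_j)-(-1)^j\chi$ therefore has norm at most $\rho\delta$, so the candidate is admissible for $\tilde f$. The first assertion of Lemma 4, applied to $\tilde f$, gives $\|\hat x\|_\infty\le R$. Thus $\tilde f=f$ at every control point, and the candidate is admissible for $f$.

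**Step (4).** We show that the candidate is feasible, and bound its cost. Lemmas 5 and 6 and (9) give, for large $N$,

$$\|p-e_M\|\le\tfrac12\|p\|+CN^{-4/3}+C_1/N\le4C_1/N .$$

The projection in Step (2) is thus inactive, and the fixed point equation gives $e_M=0$.

The same lemmas give $z\to z^*$ and $L(z)\le V^*+4\varepsilon C_1/N+CN^{-4/3}$. Moreover, $\hat r=\delta\omega+o(\delta)$ uniformly in $t$. By (8) and (10),

$$I_M\le V_\delta^*+\frac{\Phi(\tau)+\varepsilon(4C_1+C_\delta)}N+o(1/N).$$

Since $\varepsilon$ is arbitrary, the theorem follows. ∎

**Remark 1.** The optimal control may be bang-bang, singular or chattering, and convergence of the discrete solutions is not assumed. The term $\Phi/N$ is the counterpart, for the optimal cost, of the $1/N$ term in Voronovskaya's formula for Bernstein approximation [12].

## V. Limit of the Knotting Method

Let $V_{K,N}$ be the infimum in Problem $P_M$, with the knots free. Let $K=K(N)$ be any sequence of positive integers, bounded or not. We call $\tau^N$ an *optimized partition* if it belongs to a feasible point with cost at most $V_{K,N}+o(1/N)$. This includes global minimizers whenever they exist.

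The function $\Phi$ extends continuously to partitions with merged knots. Let $\Phi_K$ be its minimum over partitions with at most $K$ segments. Let $\check G$ be the convex envelope of $G$, that is, the largest convex function below $G$. Put

$$S=\{t:G(t)=\check G(t)\},\qquad A=\int_0^T(G-\check G)\,dt .$$

The *contact set* $S$ is closed and contains $0$ and $T$, and $\check G$ is affine on each interval of its complement. If $\Lambda>0$ is a Lipschitz constant for $G$, it is also one for $\check G$.

**Theorem 2.** Let Assumptions 1–3 hold, and let $\tau^N$ be optimized partitions. As $N\to\infty$:

1. $\Phi(\tau^N)-\Phi_K\to0$. For fixed $K$, every limit point of $\tau^N$ minimizes the area under $\Pi_\tau G$.
2. $\max_k\operatorname{dist}(\tau_k^N,S)\to0$.
3. $V_{K,N}=V_\delta^*+\Phi_K/N+o(1/N)$, where

$$-A\le\Phi_K\le-A+\frac{\Lambda T^2}{4K^2}.$$

**Proof:** The expansion of $V_{K,N}$ and assertion 1 follow from the uniformity in Theorem 1. The rest adapts the classical fact that a largest inscribed polygon can be chosen with its vertices on the convex hull.

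**Step (1).** We move the knots into $S$. The part of $2\int\Pi_\tau G$ that depends on an interior knot $\tau_k$ is

$$(\tau_{k+1}-\tau_{k-1})\,G(\tau_k)-\tau_k\big(G(\tau_{k+1})-G(\tau_{k-1})\big), \tag{12}$$

and the same formula holds for $\check G$.

Let $(s_1,s_2)$ be a component of $[0,T]\setminus S$ that contains a knot. If $[s_1,s_2]$ contains at least two knots, replace all of them by $s_1$ and $s_2$. This does not raise $\Pi_\tau\check G$, because $\check G$ is convex and is affine on $[s_1,s_2]$. If $[s_1,s_2]$ contains only one knot, then (12) for $\check G$ is affine in its position. The knot can then be moved to $s_1$ or $s_2$ without increasing $\int\Pi_\tau\check G$.

After finitely many such changes we obtain a partition $\tau'$ with at most $K$ segments and all knots in $S$. Since $\Pi_{\tau'}G=\Pi_{\tau'}\check G$,

$$\Phi_K\le\Phi(\tau')\le\int_0^T(\Pi_\tau\check G-G)\,dt. \tag{13}$$

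**Step (2).** We prove assertion 2. The function $\Pi_\tau(G-\check G)$ is nonnegative and $2\Lambda$-Lipschitz, and it vanishes at both ends. By (13),

$$\Phi(\tau)-\Phi_K\ge\int_0^T\Pi_\tau(G-\check G)\,dt\ge\frac1{2\Lambda}\max_k\big(G(\tau_k)-\check G(\tau_k)\big)^2 .$$

The left side tends to zero along $\tau^N$. Outside any neighborhood of $S$, the function $G-\check G$ is bounded away from zero. This gives assertion 2.

**Step (3).** We bound $\Phi_K$. The lower bound follows from $\Pi_\tau G\ge\Pi_\tau\check G\ge\check G$. For the upper bound, take equidistant knots in (13). On a segment of length $h=T/K$, the trapezoidal error of a convex function is at most $h^2/8$ times the increase of its slope. The total increase is at most $2\Lambda$. ∎

**Remark 2.** For equidistant knots, (1) gives $|\Phi(\tau)|\le\Lambda T^2/(4K)$. Let both $K$ and $N$ tend to infinity, with $\delta=o(1/N)$. The cost error is then $o(1/N)$ with equidistant knots, and $-A/N+o(1/N)$ with optimized knots. Unless $G$ is convex, optimizing the knots multiplies the cost error by an unbounded factor.

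We next consider whether a given switch is found. Write $\sigma=H_u^\top$ for the switching function and $[u^*]$ for a jump of the control.

**Theorem 3.** Let Assumptions 1–3 hold, let $\tau^N$ be optimized partitions, and let $t_s\in(0,T)$.

1. If $t_s\notin S$, then $\liminf_N\operatorname{dist}(t_s,\tau^N)>0$ for every choice of $K(N)$.
2. Suppose that $\dot G$ jumps at $t_s$. Suppose also that, on a punctured neighborhood of $t_s$, the function $G$ is $\mathcal C^2$ with $G=\check G$ and $0<\ddot G\le C$. Then $\operatorname{dist}(t_s,\tau^N)\to0$ for every sufficiently large fixed $K$.
3. Suppose that $f$ and $F$ are affine in $(x,u)$, and that $u^*$ is piecewise constant with $n_s$ switches. Suppose each switch is regular, meaning $\dot\sigma^\top[u^*]\ne0$. Then $G$ is a convex polygon whose corners are exactly the switching times. If $K\ge n_s+1$, the distance from each switching time to $\tau^N$ tends to zero.

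**Proof:** Assertion 1 follows from Theorem 2.

For assertion 2, it suffices to show that, for large $K$, every minimizer $\tau$ of $\Phi$ has a knot at $t_s$. Theorem 2 gives $\int(\Pi_\tau G-\check G)=\Phi_K+A\to0$ as $K\to\infty$, and the integrand is nonnegative. Since $\check G$ is strictly convex near $t_s$, every fixed interval near $t_s$ contains a knot once $K$ is large.

If $t_s$ is not a knot, there are therefore consecutive knots $s_0<s_1<s_2<s_3$ with $s_1<t_s<s_2$ and $s_3-s_0$ arbitrarily small. By (12), the Hessian of $2\Phi$ in $(s_1,s_2)$ has determinant

$$(s_2-s_0)(s_3-s_1)\,\ddot G(s_1)\ddot G(s_2)-\big(\dot G(s_2)-\dot G(s_1)\big)^2 .$$

The first term tends to zero, while $\dot G(s_2)-\dot G(s_1)$ is at least the jump of $\dot G$. The determinant is thus negative for large $K$, which contradicts minimality.

For assertion 3, the matrices $f_x$ and $f_u$ are constant. Between switches, $\frac d{dt}H_x=-H_xf_x$ and $\frac d{dt}f=f_xf$, so $\dot G=H_xf$ is constant. At a switch, $\dot G$ jumps by

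$$\kappa_s=H_xf_u[u^*]=-\dot\sigma^\top[u^*].$$

The minimum condition makes $\sigma(t)^\top[u^*]$ nonnegative just before the switch and nonpositive just after it. Hence $\kappa_s>0$. If $[\tau_s^-,\tau_s^+]$ is the segment containing the switch $t_s$, then

$$\Phi(\tau)=\frac12\sum_s\kappa_s\,(t_s-\tau_s^-)(\tau_s^+-t_s). \tag{14}$$

For $K\ge n_s+1$ we have $\Phi_K=0$, so every term of (14) tends to zero along $\tau^N$. ∎

## VI. Examples

The three examples below are solved analytically. Assumption 3 is in force throughout.

### The Bang-Bang Example of [1]

Minimize $\int_0^2(3u-2x)\,dt$ subject to

$$\dot x=x+u,\qquad x(0)=4,\qquad x(2)=39.392,\qquad0\le u\le2 .$$

Let $u^*$ switch from $2$ to $0$ at $t_s$. The terminal condition reads $6\exp(2)-2\exp(2-t_s)=39.392$, so $t_s\approx1.0953$.

With $\sigma(t)=5(1-\exp(t_s-t))$, the cost of any feasible $u$ exceeds that of $u^*$ by $\int\sigma(u-u^*)\,dt$. Thus $u^*$ is the unique solution, and $V^*\approx-59.831$. The condition $\sigma(t_s)=0$ determines the multiplier up to scale, so Assumption 2 holds.

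Here $\kappa_s=10$, and Theorem 3 shows that for $K=2$ the free knot converges to $t_s$. For $K=1$, Theorem 1 and (14) give the excess cost $5t_s(2-t_s)/N\approx4.955/N$, apart from the term in $\delta$ and the remainder. This agrees closely with the costs computed in [1, Table I].

| $N$ | 10 | 15 | 30 | 55 |
|---|---|---|---|---|
| $V^*+4.955/N$ | −59.34 | −59.50 | −59.67 | −59.74 |
| Reported in [1] | −59.35 | −59.50 | −59.67 | −59.74 |

### A Switch That Repels Every Knot

Fix $0<t_s<1$ and $\mu\in\mathbb R$. Minimize

$$\mu\int_0^1qu\,dt+(1-\mu)\Big(q(1)v(1)-\int_0^1v\,dt\Big)$$

subject to $\dot q=1$, $\dot v=u$, $q(0)=-t_s$, $v(0)=0$ and $|u|\le1$.

Integration by parts shows that the cost equals $\int_0^1(t-t_s)u\,dt$ for every $\mu$. All values of $\mu$ therefore describe the same problem, whose unique solution is $u^*=-\operatorname{sign}(t-t_s)$. Assumptions 1 and 2 hold, and $\dot G=(2\mu-1)u^*$. Hence

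$$G(t)=(1-2\mu)\big(|t-t_s|-t_s\big),\qquad\Phi(\tau)=(1-2\mu)(t_s-\tau_s^-)(\tau_s^+-t_s).$$

If $\mu<1/2$ and $K\ge2$, a knot converges to the switch. If $\mu>1/2$, then $S=\{0,1\}$, and all knots approach the ends of the horizon, however many there are.

A good initial estimate of the switch does not prevent this. Suppose $\mu>1/2$, $K=2$, and the free knot is confined to a fixed interval around $t_s$. Since $\Phi$ strictly decreases away from $t_s$, Theorem 1 shows that the optimal knot approaches an end of that interval. Whether a switch is found thus depends on how the cost is written.

### A Minimum-Time U-Turn

Consider a vehicle with

$$\dot x_1=\cos\psi,\qquad\dot x_2=\sin\psi,\qquad\dot\psi=u,\qquad|u|\le1 .$$

We steer $(x_1,x_2,\psi)$ from $(0,0,\pi)$ to $(\ell,2,0)$ in minimum time, where $\ell>0$ and $T_-<\pi+\ell<T_+$.

Let $\psi^*=\max(\pi-t,0)$, which is a half circle followed by a straight line. Every control satisfies $\cos\psi\le\cos\psi^*$, so $x_1$ cannot reach $\ell$ before $T=\pi+\ell$. Equality, together with $\psi(T)=0$, forces $\psi=\psi^*$. The optimal solution is therefore unique.

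On the straight part, the minimum condition gives $\lambda_3=0$, and hence $\lambda_2=0$. The costate equation then gives $\lambda_3=-\lambda_1(1-\cos\psi^*)$ and $H=\lambda_1$. The final time condition gives $\lambda_1=-\lambda_0$. Thus Assumption 2 holds, and

$$G(t)=\cos t-1\quad(t\le\pi),\qquad G(t)=-2\quad(t\ge\pi).$$

The convex envelope follows the tangent drawn from the origin to this graph. The tangent touches the graph at the root $\theta\in(\pi/2,\pi)$ of $\tan(\theta/2)=\theta$. Therefore

$$\theta\approx2.331,\qquad S=\{0\}\cup[\theta,T],\qquad A=\frac{\theta}{1+\theta^2}\approx0.362 .$$

By Theorem 2, a single segment covers at least the first $133^\circ$ of the turn in the limit, however many knots are available. If also $K\to\infty$ and $\delta=o(1/N)$, the computed time is $T-A/N+o(1/N)$, which is below the true minimum.

For fixed $K$, the knots also miss the only discontinuity of the control, at $t=\pi$. Indeed, $G$ is $\mathcal C^1$ with $\dot G(\pi)=0$. The derivative of (12) at $\tau_k=\pi$ is thus $G(\tau_{k-1})-G(\tau_{k+1})>0$, so no minimizer of $\Phi$ has a knot there.

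## VII. Conclusion

Under Assumptions 1–3, we derived a first-order expansion of the optimal cost of composite Bernstein collocation that is uniform in the knots. It shows that optimized knots select the lowest polygon inscribed in the graph of $G$. They find regular switches of linear problems, and they avoid every time at which $G$ lies above its convex envelope. The results are asymptotic in $N$ and concern points that are globally optimal to within $o(1/N)$. Other local minimizers, state constraints, and dynamics outside Assumption 1 are not covered.

## Appendix A: Proof of Lemma 1

Multiplying (2) by $\frac hN\binom Nj$ gives

$$\frac hN\binom Njg_j=\binom{N-1}j\Delta x_j+\binom{N-1}{j-1}\Delta x_{j-1}.$$

Alternating sums of this identity telescope. The full sum gives $\Delta^Ng_0=0$, and the partial sums give

$$\Delta x_j=\frac h{N-j}\binom Nj^{-1}\sum_{i=0}^j(-1)^{j-i}\binom Nig_i .$$

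The kernel of $x\mapsto g$ therefore consists of the constant sequences. The description of its range follows by counting dimensions.

Let $j\le N/2$, and put $\Sigma_j=\sum_{l=0}^j\binom N{j-l}\big/\binom Nj$. Its $l$th term is at most $(j/(N-j+1))^l$, and it increases with $j$. Hence

$$\Sigma_j\le\frac{N-j+1}{N-2j+1},\qquad\Sigma_j\le2^N\Big/\binom N{\lfloor N/2\rfloor}\le C\sqrt N .$$

These bounds prove the estimate for $n=1$ and $j\le N/2$. Reversing the order of the control points gives it for the remaining $j$.

Finally, taking differences in (2) gives

$$h\,\Delta g_j=(N-1-j)\Delta^2x_j+j\,\Delta^2x_{j-1}.$$

This is (2) for $(\Delta x,\Delta g)$ with order $N-1$. The estimate for general $n$ follows by induction. ∎

## Appendix B: Proof of Lemma 2

On one segment, put $w=h/(N+1)$ and

$$y_j=\frac{j\,x_{j-1}+(N+1-j)\,x_j}{N+1},\qquad j=0,\dots,N+1 .$$

Then $y_0=x_0$, $y_{N+1}=x_N$, and

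$$x_j-y_j=\frac{j}{N+1}\Delta x_{j-1},\qquad y_{j+1}-x_j=\frac{N-j}{N+1}\Delta x_j. \tag{15}$$

Adding these gives $y_{j+1}-y_j=wg_j$. Thus the $y_j$ are the values of $y$ at the ends of the cells.

On cell $j$ we have $c-m=w(j-N/2)$. Subtracting the identities in (15) gives

$$x_j-y(c)=\frac{j\Delta x_{j-1}-(N-j)\Delta x_j}{2(N+1)}=\frac{c-m}N\,g_j+\zeta_j .$$

Since $y(t)=y(c)+(t-c)g_j$ on this cell, (3) follows.

By (15) and Lemma 1, $\|\hat x-y\|\le C\Gamma h/(\sqrt N+|N-2j|)$ on cell $j$. This gives the first bound in (4). The second follows from $\sum_j(\sqrt N+|N-2j|)^{-2}\le CN^{-1/2}$.

The weights $j(N-j)/(N(N+1))$ vanish at $j=0$ and have total variation at most $1/2$. Summation by parts therefore gives

$$\Big\|\sum_{i\le j}\zeta_i\Big\|\le C\max_i\|\Delta x_i\|\le C\Gamma hN^{-1/2}.$$

Multiplying by $w$ and adding over the segments gives the third bound. ∎

## Appendix C: Proof of Lemma 3

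The integrals of the controls are equi-Lipschitz. A uniform limit of such integrals has its derivative in $U$ almost everywhere, because $U$ is closed and convex. Hence $Z$ is compact by the Arzelà–Ascoli theorem.

Gronwall's inequality shows that $x_z$, $\lambda_z$ and $G_z$ are uniformly bounded and Lipschitz in $t$. For a Lipschitz function $\xi$, integration by parts gives

$$\Big|\int_0^t\xi^\top u_1\,ds\Big|\le C\big(\|\xi\|_\infty+\|\dot\xi\|_\infty\big)\max_s\Big\|\int_0^su_1\Big\|. \tag{16}$$

The right sides of the equations for $x_z$ and $\lambda_z$ are affine in $u$, with coefficients that are smooth in $(\rho,x,\lambda)$. Subtract the integral equations for $z$ and $\tilde z$, and apply (16) to the terms containing $u-\tilde u$. Gronwall's inequality then shows that $x_z$ and $\lambda_z$ are Lipschitz in $z$.

By Assumption 1, $H_v$ does not depend on $u$. Thus $H$ and $H_xf=H_qa+H_v(b+Bu)$ are both affine in $u$. Applying (16) again shows that $\alpha_z$ and $G_z$ are Lipschitz in $z$.

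The function $\sigma_z$ depends only on $\rho$, $q$ and the $v$-block of $\lambda_z$. The time derivatives of the last two are $\rho a$ and $-\rho H_v^\top$, which do not contain $u$. Therefore $\sigma_z$ and $\dot\sigma_z$ are smooth functions of $(\rho,x_z,\lambda_z)$, and are Lipschitz in $(t,z)$.

The first two inequalities now follow from (7) and (16). The third follows by integrating the second along the segment from $z$ to $\tilde z$. ∎

## Appendix D: Proof of Lemma 4

Let $X=\|\hat x\|_\infty$. The growth bound gives $\Gamma\le C(1+X)$. By (4),

$$\|\dot y\|\le C(1+\|\hat x\|)\le C\big(1+\|y\|+(1+X)N^{-1/2}\big).$$

Gronwall's inequality and (4) yield $X\le C+C(1+X)N^{-1/2}$. Thus $X\le R$ and $\Gamma\le C$ for large $N$.

We have $\dot y=\rho f(\hat x,\hat u)+\hat r$ with $\|\hat r\|\le C/N$. Gronwall's inequality and the $L^2$ bound in (4) give

$$\|y-x_z\|_\infty+\|\hat x-x_z\|_{L^2}+\|\hat g-\dot x_z\|_{L^2}\le CN^{-3/4}. \tag{17}$$

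Let $D=\lambda_0I_M+\nu^\top e_M-L(z)$. The last control point is $y(T)$, and the sum in $I_M$ equals $\rho\int F(\hat x,\hat u)\,dt$. Taylor's formula and (17) give

$$D=\lambda_z(T)^\top(y-x_z)(T)+\lambda_0\rho\int_0^T\big(F(\hat x,\hat u)-F(x_z,\hat u)\big)dt+O(N^{-3/2}).$$

Writing the first term as the integral of its derivative, we obtain

$$D=\int_0^T\Big(\rho H(\hat x,\hat u,\lambda_z)-\rho H(x_z,\hat u,\lambda_z)+\dot\lambda_z^\top(y-x_z)+\lambda_z^\top\hat r\Big)dt+O(N^{-3/2}).$$

Expanding $H$ about $x_z$ and using (17) once more gives

$$D=-\int_0^T\dot\lambda_z^\top(\hat x-y)\,dt+\int_0^T\lambda_z^\top\hat r\,dt+O(N^{-3/2}).$$

We insert the three terms of (3) into the first integral.

*First term.* By (17) and (1), its contribution is

$$-\frac1N\int_0^T(t-m)\,\dot\lambda_z^\top\hat g\,dt=\frac{\Phi_z(\tau)}N+O(N^{-7/4}).$$

*Second term.* On each cell, $(t-c)\hat g$ has mean zero, and $\dot\lambda_z$ is uniformly Lipschitz because $\hat u$ is constant. The contribution is $O(N^{-2})$.

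*Third term.* We treat the two blocks of the state separately. The $v$-block of $\dot\lambda_z$ does not contain $\hat u$, so it is uniformly Lipschitz on all of $[0,T]$. Integration by parts and the last bound in (4) show that this block contributes $O(N^{-3/2})$.

The $q$-block of $g_j$ is $\rho a(x_j)+O(\delta)$. By Lemma 1 with $n=1$, its first differences are $O(N^{-1/2})$. Lemma 1 with $n=2$ then gives

$$\|\Delta^2q_j\|\le\frac{CN^{-1/2}}{\sqrt N+|N-2j|}.$$

The $q$-block of $\hat\zeta$ therefore has $L^1$ norm $O(N^{-3/2}\log N)$. Since $\dot\lambda_z$ is bounded, this proves (8).

Taking unit vectors for $(\lambda_0,\nu)$ in (8) gives (9). ∎

## Appendix E: Proof of Lemma 5

Put $\eta=N^{-2/3}$, and extend functions on $[0,T]$ to be even and $2T$-periodic. Fix a smooth even probability density supported in $[-1,1]$. Let $u^\eta$ be the convolution of $u$ with this density, rescaled to $[-\eta,\eta]$. Let $\hat u$ consist of the cell averages of $u^\eta$, and put $Qz=(\rho,\hat u)$. Convexity of $U$ gives $Qz\in Z$.

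The $n$th derivative of $u^\eta$ is $O(\eta^{-n})$, and the cells of a segment have a common length at most $T/N$. Thus $\|\Delta^nu_j\|\le C_n(N\eta)^{-n}=C_nN^{-n/3}$.

Convolution changes the integral of $u$ by $O(\eta)$, and averaging changes it by $O(1/N)$. Hence $|Qz-z|\le C\eta$. By Lemma 3 and (7), it remains to show that $\int\sigma_z^\top(\hat u-u)\,dt=O(N^{-4/3})$.

Since $\dot\sigma_z$ is Lipschitz, $\sigma_z^\eta-\sigma_z$ is $O(\eta^2)$ on $[\eta,T-\eta]$ and $O(\eta)$ on the rest of $[0,T]$. By symmetry of the kernel,

$$\int_0^T\sigma_z^\top(u^\eta-u)\,dt=\int_0^T(\sigma_z^\eta-\sigma_z)^\top u\,dt=O(\eta^2).$$

The function $\hat u-u^\eta$ is $O(1/(N\eta))$ and has mean zero on each cell, where $\sigma_z$ varies by $O(1/N)$. Thus $\int\sigma_z^\top(\hat u-u^\eta)\,dt=O(N^{-2}\eta^{-1})$. Both errors are $O(N^{-4/3})$. ∎

## Appendix F: Proof of Lemma 6

Consider the convex cone

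$$\mathcal K=\big\{\big(\beta W'(z^*)(z-z^*),\ \beta L'(z^*)(z-z^*)+s\big):z\in Z,\ \beta\ge0,\ s\ge0\big\}.$$

We claim that it contains every $(p,s)$ with $s>0$. Otherwise, separation gives a nonzero $(\mu,\mu_0)$ that is nonnegative on $\mathcal K$ and satisfies $\mu^\top p+\mu_0s\le0$. Then $\mu_0\ge0$, and $(\mu_0,\mu_0\nu+\mu)$ is a multiplier. Assumption 2 forces $\mu=0$ and $\mu_0>0$, which contradicts $s>0$.

Let $p_1,\dots,p_{2n_e}$ be the coordinate unit vectors and their negatives. By the claim, there are $z_i\in Z$ and $\beta_i\ge0$ with

$$\beta_iW'(z^*)(z_i-z^*)=p_i,\qquad\beta_iL'(z^*)(z_i-z^*)\le\frac{\varepsilon}{2(n_e+1)} .$$

Define

$$z[p]=z+\sum_i\beta_i\max(p_i^\top p,0)\,(z_i-z),$$

which belongs to $Z$ for small $p$. Expand $W$ and $L$ to first order at $z$, and replace $z$ by $z^*$ in the linear terms. By Lemma 3, the total error is at most $C_\varepsilon\|p\|(|z-z^*|+\|p\|)$. This is at most $\varepsilon\|p\|/2$ for $(z,p)$ near $(z^*,0)$, which proves the two inequalities.

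For the last assertion, let $z$ be near $z^*$, so that $W(z)$ is small. Since $\varepsilon\le1/2$, the continuous map $p\mapsto p-W(z[p])$ sends the ball of radius $2\|W(z)\|$ into itself. At a fixed point, $W(z[p])=0$. Therefore

$$V^*\le J(z[p])=L(z[p])\le L(z)+2\varepsilon\|W(z)\| .\qquad∎$$
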